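\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{The Query Exponent of Min-min Robust Optimization\\ with $n$ Smooth Convex Losses Is $2-(4+o(1))/n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exponential reweighting with a negative scaling factor, which ABSGD uses against label noise, minimizes a KL-regularized min-min objective. This objective can be non-convex even when every loss is convex. We determine how much of the benefit of convexity remains. Fix the temperature and the number $n$ of losses. Let the losses be smooth, convex, nonnegative and bounded at the initial point, with no weight decay and in unrestricted dimension. We give a randomized algorithm that finds an $\epsilon$-stationary point with $\epsilon^{-\max\{1,\,2-4/(n+1)\}-o(1)}$ first-order queries. We prove that every randomized algorithm needs exponent at least $\max\{1,\,2-4/n-O(n^{-3/2})\}$. Thus the optimal exponent is $1$ for $n\le3$, as in convex optimization, and is $2-(4+o(1))/n$ as $n$ grows. For large $n$, no instance of fixed dimension is this hard. In the online setting, we show that the exponent $4$ in the guarantee of ABSGD cannot be lowered by any method that evaluates each sample at one point, even for convex losses.
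\end{abstract}

\section{Introduction}

Training sets often contain wrong labels, and a common defense is to give less weight to examples with a large loss. \citet{qi2023} proposed ABSGD, a momentum method in which an example with loss $L$ has weight proportional to $\exp(L/\lambda)$. For $\lambda>0$ it solves a KL-regularized min-max problem intended for imbalanced data. For $\lambda=-\tau<0$ it solves the min-min problem
\begin{equation}\label{eq:obj}
\min_{w\in\R^d}\min_{p\in\Delta_n}\ \sum_{i=1}^np_iL_i(w)+\tau\sum_{i=1}^np_i\log(np_i)
\ =\ \min_{w\in\R^d}\ -\tau\log\frac1n\sum_{i=1}^ne^{-L_i(w)/\tau},
\end{equation}
which is intended for label noise. Here $\Delta_n$ is the probability simplex. Their Theorem~1 gives one guarantee for both signs: $O(\epsilon^{-4})$ samples suffice to reach gradient norm $\epsilon$.

Convex losses are a natural place to look for an improvement. The two-stage strategy of ABSGD allows the lower layers to be frozen, and the cross-entropy losses are convex when only the last layer is trained. The min-max objective is then convex. The min-min objective need not be, but its non-convexity is limited: its Hessian is a positive semidefinite matrix minus a matrix of rank at most $n-1$. With exact gradients, a stationary point costs about $\epsilon^{-1}$ queries for convex functions and $\epsilon^{-2}$ for general ones \citep{carmon2020,carmon2021}. To our knowledge, nothing sharper than these two bounds was known for~\eqref{eq:obj} in unrestricted dimension.

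We show that the number of losses interpolates between these two rates. All results are for a fixed temperature, smooth nonnegative convex losses with bounded initial values, and no weight decay. {\bf Our contributions} are as follows.
\begin{itemize}
\item We give a randomized algorithm with query exponent arbitrarily close to $\max\{1,2-4/(n+1)\}$, for every fixed $n$ and uniformly in $d$ (Theorem~\ref{thm:upper}). In particular, three losses have the same exponent as one.
\item We prove that every randomized algorithm has exponent at least $\max\{1,2-4/n-O(n^{-3/2})\}$ (Theorem~\ref{thm:lower}). So the largest possible saving over gradient descent is $(4+o(1))/n$ in the exponent, including the constant $4$.
\item We prove that online methods that evaluate each sample at one point need $\epsilon^{-4+\eta}$ samples for every $\eta>0$ (Theorem~\ref{thm:online}). The hard losses are convex and satisfy the hypotheses of \citet{qi2023}.
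\end{itemize}

\section{Related Work}

\noindent{\bf Tilted and Robust Objectives.} Problem~\eqref{eq:obj} is the negatively tilted risk of \citet{li2021}, and \citet{majidi2021} used min-min reweighting for noisy data. For the min-max objective, RECOVER \citep{qi2021} improves the online rate to $\tilde O(\epsilon^{-3})$ by evaluating each sample at two points. \citet{vandessel2025} study local and global methods for sums of pointwise minima of convex functions. These works do not determine the query complexity of~\eqref{eq:obj}.

\medskip\noindent{\bf Lower Bounds in High Dimension.} \citet{carmon2020} proved the $\epsilon^{-2}$ lower bound for smooth functions, and \citet{arjevani2023} proved the $\epsilon^{-4}$ bound for stochastic gradients of bounded variance. Their functions are non-convex in a number of directions that grows with $1/\epsilon$, so they are not of the form~\eqref{eq:obj} with a fixed number of convex losses. One ingredient of our construction is the classical hard convex function of \citet{nemirovski1983}, with local smoothing \citep{guzman2015} and random directions \citep{woodworth2016}.

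\medskip\noindent{\bf Stationary Points in Fixed Dimension.} This is the closest line of work. On the cube $[0,1]^d$, \citet{vavasis1993} obtained exponent $2d/(d+2)$, and \citet{bubeck2020} obtained $2(d-1)/(d+1)$ by trapping the gradient flow. \citet{hollender2023} settled the deterministic problem in the plane. A recent preprint \citep{fixed2027} shows that the exponent of Bubeck and Mikulincer is optimal for deterministic algorithms in all large fixed dimensions, and that randomization improves on it. These algorithms do not give dimension-free bounds for~\eqref{eq:obj}. Conversely, no instance of fixed dimension can prove Theorem~\ref{thm:lower} for large $n$, by the remark in Section~\ref{sec:conv}. Our proof does contain a fixed-dimensional hidden-path construction, in the spirit of \citet{hubacek2017}. We do not claim that this part improves on the work above. We build it ourselves because we need additional properties in order to combine it with high-dimensional convex functions.

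\medskip\noindent{\bf Local Search and Low-rank Non-convexity.} Our algorithm borrows four ideas: gridding only the non-convex variables \citep{vavasis1992}, starting a local search from the best of many random points \citep{aldous1983}, maintaining a trap \citep{bubeck2020}, and regularizing before accelerating \citep{nesterov2012}. The new element is a recursion that strengthens the regularization as it refines the grid.

\section{Sampling and Trapping the Weights}

We take $\tau=1$ and smoothness constant $1$. Replacing $L_i(w)$ by $\tau L_i(\sqrt{\beta/\tau}\,w)$ transfers the results to temperature $\tau$ and smoothness $\beta$. Write
\[
J(w,p)=\sum_ip_iL_i(w)+\sum_ip_i\log(np_i),\qquad F(w)=\min_{p\in\Delta_n}J(w,p).
\]
The minimizer is $p_i(w)\propto e^{-L_i(w)}$, and $\nabla F(w)=\nabla_wJ(w,p(w))$. A point is $\epsilon$-stationary if $\|\nabla F(w)\|\le\epsilon$. A \emph{query} at $w$ returns $L_i(w)$ and $\nabla L_i(w)$ for all $i$. Since $n$ is fixed, charging for each loss separately would change only constants.

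\subsection{Algorithm}

The algorithm searches the simplex of weights and leaves $w$ to a convex solver. A \emph{cell of mesh $s$} is a nonempty polytope
\[
\{p\in\Delta_n:\ j_is\le\sqrt{p_i}\le(j_i+1)s\ \text{ for all }i\},\qquad j\in\{0,1,2,\dots\}^n.
\]
To \emph{probe} a cell with accuracy $\sigma$, we minimize over $w$ at each vertex $p$ of the cell, to accuracy $\sigma/2$, by accelerated gradient descent started at $0$. The probe returns the best pair $(w,p)$ found.

Fix a number of levels $\ell$, and set
\[
k=\max\{n-1,2\},\qquad D_l=(2+\log n)\,\epsilon^{\frac4{k+2}(1-l/\ell)}\quad(0\le l\le\ell).
\]
Level $l$ of Algorithm~\ref{alg} either lowers the objective by $D_l$ or finds an approximately stationary point. Recursive calls add quadratics in $w$ to $J$, which does not change $p(w)$. For such a modified $J$ we write $F_J=\min_pJ(\cdot,p)$. The outermost call is $\textsc{Descend}_\ell(J,\Delta_n,0,\mathbf 1/n)$.

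\begin{algorithm}[h]
\caption{$\textsc{Descend}_l(J,P,w,p)$}\label{alg}
\begin{algorithmic}[1]
\State If $l=0$, repeat $w\gets w-\frac12\nabla F_J(w)$ until $\|\nabla F_J(w)\|\le\epsilon$ or $\lceil4D_0/\epsilon^2\rceil$ steps have been taken, and {\bf return} $(w,p(w))$.
\State Set $\tilde J=J+\frac{\epsilon^2}{4D_l}\|\cdot-w\|^2$ and $\sigma=D_{l-1}/3$. Let $s$ be the largest power of two with $4ns^2\le\sigma$. Below, cells have mesh $s$ and are contained in $P$, and probes are for $\tilde J$ with accuracy $\sigma$.
\State Probe $\lceil s^{-k/2}\rceil$ independent uniformly random cells. Let $(w_1,p_1)$ be the best of these probes and $(w,p)$. Set $v=\tilde J(w_1,p_1)$.
\State Set $(w_2,p_2)=\textsc{Descend}_{l-1}(\tilde J,P,w_1,p_1)$. If $\tilde J(w_2,p_2)>v-3\sigma$, {\bf return} $(w_2,p_2)$.
\State Run a breadth-first search from a cell containing $p_2$. Accept a visited cell if its probe has value below $v-\sigma$, and visit every cell that meets an accepted cell. Let $P'$ be the union of the accepted cells.
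\State Let $(w_3,p_3)$ be the best of $(w_2,p_2)$ and the accepted probes. {\bf Return} $\textsc{Descend}_{l-1}(\tilde J,P',w_3,p_3)$.
\end{algorithmic}
\end{algorithm}

Few cells are better than all the sampled ones, so the search in Step 5 is short. It encloses a region in which little further decrease is possible. The next level can therefore use a stronger regularizer, which makes its probes cheaper.

\subsection{Convergence Analysis}\label{sec:conv}

\begin{assumption}\label{ass}
Each $L_i:\R^d\to[0,\infty)$ is convex and $1$-smooth, and $L_i(0)\le1+\log n$.
\end{assumption}

Let $N_n(\epsilon)$ be the least $N$ with the following property. For every $d$ there is a randomized algorithm that, on every instance satisfying Assumption~\ref{ass}, has an $\epsilon$-stationary point among its first $N$ queries with probability at least $2/3$.

\begin{theorem}\label{thm:upper}
Fix $n,\ell\ge1$, let $\epsilon$ be small enough, and suppose that Assumption~\ref{ass} holds. Algorithm~\ref{alg} always returns an $(\ell+1)\epsilon$-stationary point, and its expected number of queries is at most
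\[
C_{n,\ell}\ \epsilon^{-\max\{1,\,2-\frac4{n+1}\}-\frac1\ell},
\]
where $C_{n,\ell}$ does not depend on $d$. Hence $N_n(\epsilon)\le\epsilon^{-\max\{1,\,2-4/(n+1)\}-o(1)}$ as $\epsilon\to0$.
\end{theorem}

\noindent{\bf Remark:} Suppose that $n\ge3$ and that $d$ is also fixed. A cutting-plane method then performs a probe with $O(\log(1/\epsilon))$ queries. With $\ell=1$ and $D_0=\epsilon^{8/(n+3)}$, the same proof gives $O(\epsilon^{-2+8/(n+3)}\log(1/\epsilon))$ queries. For large $n$ this is below the lower bound of the next section. The convex directions therefore affect the leading constant, and a matching lower bound has to use them.

\section{Lower Bounds for Min-min Robust Optimization}

\subsection{Offline Learning}

\begin{theorem}\label{thm:lower}
There is an absolute constant $A_0$ such that, for every $n\ge1$, some $c_n>0$ and all small enough $\epsilon$,
\[
N_n(\epsilon)\ \ge\ c_n\,\epsilon^{-\max\{1,\ 2-\frac4n-A_0n^{-3/2}\}}.
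\]
The bound holds even if the losses are also required to be $2$-Lipschitz.
\end{theorem}

\noindent{\bf Remark:} For the same losses, the min-max objective is convex and $5$-smooth, so $O(\epsilon^{-1}\log(1/\epsilon))$ queries suffice \citep{carmon2021}. The two signs of $\lambda$ thus differ almost quadratically in cost when $n$ is large. Repeating all losses equally often does not change $F$, so the bound for $n$ holds with the same constants for every multiple of $n$.

\medskip
We outline the construction. Adding a function $\Psi$ to the $n$ cross-entropy losses of one vector of logits gives $F=\Psi+\log n$. The cross-entropy can make each loss convex while its curvature cancels from $F$. This provides $n-1$ bounded coordinates in which $\Psi$ may be non-convex.

In these coordinates, rescaled to a box of side about $Q$, we build a valley of slope $\delta$ that takes about $\delta^{-2}$ queries to follow. Skipping ahead requires a secret position in one of two registers, each with about $n/2$ coordinates. There are about $Q^{n/2}$ candidate positions. We cover each unit cube with its own high-dimensional convex function, called a lock, so that testing one candidate costs about $\delta^{-1}$ queries. It is then enough to take $Q^{n/2}\approx\delta^{-1}$. Rescaling gives $\epsilon\approx\delta/Q$, and so $\delta^{-2}\approx\epsilon^{-2+4/n}$. Most of the proof ensures that neither the valley nor the locks create easy stationary points, including saddle points.

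\subsection{Online Learning}

The online objective is $F(w)=-\log\E_ze^{-L(w;z)}$. A \emph{one-point algorithm} chooses $w_t$ from its past observations and internal randomness. It then observes only $L(w_t;z_t)$ and $\nabla L(w_t;z_t)$ for a fresh sample $z_t$. ABSGD and ABAdam are of this type, for any batch size.

\begin{theorem}\label{thm:online}
For every $\eta\in(0,1)$ there are $d$ and $c>0$ such that the following holds for all small enough $\epsilon$. For every one-point algorithm there is an instance on $\R^d$ such that
\begin{itemize}
\item every $L(\cdot;z)$ is nonnegative, convex, $1$-smooth and $2$-Lipschitz, and $F(0)-\inf F\le1$;
\item with probability at least $1/2$, none of the first $c\,\epsilon^{-4+\eta}$ points $w_t$ is $\epsilon$-stationary.
\end{itemize}
\end{theorem}

\noindent{\bf Remark:} These instances satisfy the hypotheses of Theorem~1 of \citet{qi2023} with $\lambda=-1$, $L_l=1$, $C_0=1$, $C_1=2$ and $V_g=4$. The exponent in that theorem is therefore optimal among one-point algorithms, even if convexity of the losses is added to its hypotheses. Theorem~\ref{thm:online} does not cover methods that evaluate a sample at several points.

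\section{Conclusion}

For a fixed number $n$ of smooth convex losses, the randomized query exponent of the min-min objective is $1$ when $n\le3$ and is $2-4/n+O(n^{-3/2})$ in general. The exact exponent for a given $n\ge4$ remains open, and we do not know whether four losses are already harder than three. Our constants grow quickly with $n$, so Algorithm~\ref{alg} is a complexity result and is not proposed for training on large datasets.

\begin{thebibliography}{99}\small
\bibitem[Aldous(1983)]{aldous1983} D.~Aldous. Minimization algorithms and random walk on the $d$-cube. \emph{Annals of Probability}, 1983.
\bibitem[Arjevani et~al.(2023)]{arjevani2023} Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 2023.
\bibitem[arXiv:2612.42959(2027)]{fixed2027} Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. Preprint, arXiv:2612.42959, 2027.
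\bibitem[Bubeck and Mikulincer(2020)]{bubeck2020} S.~Bubeck and D.~Mikulincer. How to trap a gradient flow. \emph{COLT}, 2020. arXiv:2001.02968.
\bibitem[Carmon et~al.(2020)]{carmon2020} Y.~Carmon, J.~Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 2020.
\bibitem[Carmon et~al.(2021)]{carmon2021} Y.~Carmon, J.~Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points II: First-order methods. \emph{Mathematical Programming}, 2021.
\bibitem[Guzm\'an and Nemirovski(2015)]{guzman2015} C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{Journal of Complexity}, 2015.
\bibitem[Hollender and Zampetakis(2023)]{hollender2023} A.~Hollender and M.~Zampetakis. The computational complexity of finding stationary points in non-convex optimization. \emph{COLT}, 2023. arXiv:2310.09157.
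\bibitem[Hub\'a\v{c}ek and Yogev(2017)]{hubacek2017} P.~Hub\'a\v{c}ek and E.~Yogev. Hardness of continuous local search: Query complexity and cryptographic lower bounds. \emph{SODA}, 2017.
\bibitem[Li et~al.(2021)]{li2021} T.~Li, A.~Beirami, M.~Sanjabi, and V.~Smith. Tilted empirical risk minimization. \emph{ICLR}, 2021.
\bibitem[Majidi et~al.(2021)]{majidi2021} N.~Majidi, E.~Amid, H.~Talebi, and M.~Warmuth. Exponentiated gradient reweighting for robust training under label noise and beyond. arXiv:2104.01493, 2021.
\bibitem[Nemirovski and Yudin(1983)]{nemirovski1983} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Nesterov(2012)]{nesterov2012} Y.~Nesterov. How to make the gradients small. \emph{Optima}, 88, 2012.
\bibitem[Qi et~al.(2021)]{qi2021} Q.~Qi, Z.~Guo, Y.~Xu, R.~Jin, and T.~Yang. An online method for a class of distributionally robust optimization with non-convex objectives. \emph{NeurIPS}, 2021.
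\bibitem[Qi et~al.(2023)]{qi2023} Q.~Qi, Y.~Xu, W.~Yin, R.~Jin, and T.~Yang. Attentional-biased stochastic gradient descent. \emph{TMLR}, 2023. arXiv:2012.06951.
\bibitem[Van Dessel and Glineur(2025)]{vandessel2025} G.~Van Dessel and F.~Glineur. Global and local approaches for the minimization of a sum of pointwise minima of convex functions. arXiv:2501.19372, 2025.
\bibitem[Vavasis(1992)]{vavasis1992} S.~Vavasis. Approximation algorithms for indefinite quadratic programming. \emph{Mathematical Programming}, 1992.
\bibitem[Vavasis(1993)]{vavasis1993} S.~Vavasis. Black-box complexity of local minimization. \emph{SIAM Journal on Optimization}, 1993.
\bibitem[Woodworth and Srebro(2016)]{woodworth2016} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\end{thebibliography}

\appendix
\section{Theoretical Analysis of Theorem~\ref{thm:upper}}

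\noindent{\bf Notations.} Constants in this section depend only on $n$ and $\ell$. The boundary $\partial P$ is taken relative to $\Delta_n$. We call $(P,w,p)$ a \emph{trap} for $J$ if $P$ is closed, $p\in P$, and $J(w',p')>J(w,p)$ for all $w'\in\R^d$ and $p'\in\partial P$. The initial triple is a trap because $\partial\Delta_n$ is empty. A trap remains one if $(w,p)$ is replaced by a pair in $\R^d\times P$ of no larger value, or if $J$ is replaced by $\tilde J$ as in Step 2. Since $D_l\ge\epsilon$, every modified $J$ is $2$-smooth in $w$ for small $\epsilon$.

\begin{prop}\label{prop:cells}
There are $O(s^{-(n-1)})$ cells of mesh $s\le1$. Each has $O(1)$ vertices, meets $O(1)$ other cells, and is a union of cells of mesh $s/2$. The probe of a cell $a$ has value in $[m(a),m(a)+\sigma]$, where $m(a)=\min_{\R^d\times a}\tilde J$.
\end{prop}
\begin{proof}
In the coordinates $\sqrt{p_i}$, the cells are the intersections of the unit sphere with the cubes of a grid. In the coordinates $p_i$, each is defined by $O(n)$ linear constraints. This gives the first claims.

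On $[(js)^2,(j+1)^2s^2]$, the chord of $t\log t$ exceeds the function by at most $2s^2$. Indeed, the excess is $t\log(s^2/t)\le s^2$ for $j=0$, and it is at most $(2j+1)^2s^2/(8j^2)$ for $j\ge1$. So on a cell, $\tilde J(w,\cdot)$ has an affine majorant that exceeds it by at most $2ns^2\le\sigma/2$. An affine function attains its minimum at a vertex. The convex solver adds an error of at most $\sigma/2$.
\end{proof}

\begin{lemma}\label{lem:descend}
Every call $\textsc{Descend}_l(J,P,w,p)$ made by the algorithm receives a trap. It returns $(w',p')$ with $p'\in P$ and $J(w',p')\le J(w,p)$, such that
\[
J(w',p')\le J(w,p)-D_l\qquad\text{or}\qquad\|\nabla F_J(w')\|\le(l+1)\epsilon.
\]
\end{lemma}
\begin{proof}
We show by induction on $l$ that a call which receives a trap passes on traps and has the stated output. The meshes are nested, so the cells contained in $P$ always cover $P$.

Let $l=0$. By convexity in $p$, we have $J(w,\cdot)\le J(w,p)$ on the segment from $p$ to $p(w)$. This segment avoids $\partial P$, so $p(w)\in P$. A gradient step to $w^+$ satisfies $J(w^+,p(w))\le F_J(w)-\frac14\|\nabla F_J(w)\|^2$. Repeating these two observations proves the claim.

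Let $l\ge1$. The call in Step 4 receives a trap for $\tilde J$. If Step 4 returns, then $\|\nabla F_{\tilde J}(w_2)\|\le l\epsilon$ by induction, because $3\sigma=D_{l-1}$.

Otherwise the first cell of Step 5 has probe value at most $v-2\sigma$ and is accepted. A point of $\partial P'$ lies either in $\partial P$ or in a cell $a$ that was visited and rejected. In the second case $m(a)\ge v-2\sigma>\tilde J(w_3,p_3)$. Hence $(P',w_3,p_3)$ is a trap for $\tilde J$. Moreover, $\tilde J\ge\tilde J(w_3,p_3)-\sigma$ on $\R^d\times P'$. The call in Step 6 cannot achieve a decrease of $3\sigma$, so it returns an $l\epsilon$-stationary point of $F_{\tilde J}$.

In both cases the output satisfies $\|\nabla F_{\tilde J}(w')\|\le l\epsilon$ and $\tilde J(w',p')\le J(w,p)$. If $\|w'-w\|\ge2D_l/\epsilon$, the added quadratic is at least $D_l$, which gives the first alternative. Otherwise its gradient has norm at most $\epsilon$, which gives the second.
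\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $J\ge0$ and $J(0,\mathbf 1/n)\le1+\log n<D_\ell$. By Lemma~\ref{lem:descend}, the output is $(\ell+1)\epsilon$-stationary.

Consider a call at level $l\ge1$ with $V=O(s^{-k})$ cells and $M=\lceil s^{-k/2}\rceil$ samples. An accepted cell $a$ has $m(a)<v-\sigma\le m(a')$ for every sampled cell $a'$. By symmetry, one more random cell is strictly better than all $M$ samples with probability at most $1/(M+1)$. So the expected number of probes is $O(M+V/M)=O(D_{l-1}^{-k/4})$.

Every inner call starts from a pair of value at most $1+\log n$, for a function that dominates the outermost quadratic $\epsilon^2\|w\|^2/(4D_\ell)$. Thus all quadratics have centers of norm $O(1/\epsilon)$, and each convex problem has initial gap $O(\epsilon^{-2})$. Its condition number is $O(D_l/\epsilon^2)$, so a probe costs $O(\sqrt{D_l}\,\epsilon^{-1}\log(1/\epsilon))$ queries.

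Let $T_l$ be the largest expected cost of a call at level $l$. Since $D_l\le D_{l-1}\epsilon^{-1/\ell}$ and $k\ge2$,
\[
T_l\le2T_{l-1}+O\Big(D_0^{-\frac{k-2}4}\epsilon^{-1-\frac1{2\ell}}\log\frac1\epsilon\Big)\le2T_{l-1}+O\Big(\epsilon^{-\frac{2k}{k+2}-\frac1\ell}\Big).
\]
Also $T_0=O(D_0/\epsilon^2)=O(\epsilon^{-2k/(k+2)})$, and $2k/(k+2)=\max\{1,2-4/(n+1)\}$. This proves the expected cost. Markov's inequality gives the bound on $N_n$.
\end{proof}

\section{Theoretical Analysis of Theorems~\ref{thm:lower} and~\ref{thm:online}}

\noindent{\bf Notations.} Local symbols of the previous section are not carried over. The objects below depend on a parameter, either $Q\to\infty$ or $\delta\to0$. Positive constants $c,C$ do not depend on this parameter. They may depend on $n$, on $\eta$, on fixed dimensions and on earlier constants. A function is \emph{tame} if it is bounded by $C$, $C$-Lipschitz and $C$-smooth.

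Let $\psi(t)=3t^2-2t^3$ on $[0,1]$, with $\psi=0$ to the left and $\psi=1$ to the right. Then
\begin{equation}\label{eq:psi}
\psi'\ge\psi(1-\psi).
\end{equation}
The window $\omega_{a,b}(\theta)=\psi(\theta-a+1)\psi(b+1-\theta)$ equals $1$ on $[a,b]$ and $0$ outside $(a-1,b+1)$. Finally, $h(s)=\max_{0\le t\le1}(ts-t^2/2)$, so that $h'(s)=\min\{1,s_+\}$.

\subsection{A Hidden Valley}

\begin{definition}
A \emph{gadget} with slope $\delta$, length $T$, noise $s\ge0$ and deterministic half-widths $\rho_i\ge\delta$ is a random tame function $G:\R^k\to[0,\infty)$ with three properties.
\begin{enumerate}
\item[(G1)] $y_i\,\partial_iG(y)\ge0$ whenever $|y_i|\ge\rho_i$.
\item[(G2)] On the \emph{doubled box} $\prod_i[-2\rho_i,2\rho_i]$, we have $\|\nabla G\|\ge\delta$ wherever $G\ge1$.
\item[(G3)] Suppose that a query at $y$ returns $(G(y),\nabla G(y))$ plus fresh $\mathcal N(0,s^2I)$ noise. Any algorithm with at most $T$ queries queries a point of $\{G\le2\}$ with probability at most $1/4$.
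\end{enumerate}
\end{definition}

We will place many gadgets in series along a long curve. Fix $m\ge1$. For $-3\le\theta\le Q^m$ put $t=\theta/Q$ and
\[
\gamma(\theta)=\frac{R(t)}{\sqrt m}\big(e^{\mathrm it},e^{\mathrm it/Q},\dots,e^{\mathrm it/Q^{m-1}}\big)\in\mathbb C^m=\R^{2m},\qquad R(t)=Q\big(\tanh t+tQ^{1-m}\big).
\]
Note that $\gamma(0)=0$ and $\|\gamma\|=|R|\le2Q$.

\begin{prop}\label{prop:curve}
For a small constant $c_1$, the points $u=\gamma(\theta)+\xi$ with $-3<\theta<Q^m$, $\xi\perp\gamma'(\theta)$ and $\|\xi\|<2c_1$ form an open set $U$ that contains a ball of constant radius about $0$. On $U$, both $\theta$ and $\xi$ are functions of $u$ with bounded first and second derivatives. The gradient $\nabla\theta$ is a positive multiple of $\gamma'$, and both have norm between $c$ and $C$. Moreover:
\begin{enumerate}
\item[(i)] if $|\theta|\ge1$, then $\|u\|\ge c$ and $\operatorname{sign}(\theta)\langle u,\gamma'\rangle\ge cQ^{1-m}\|u\|$;
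\item[(ii)] if $|\theta|\le1$ and $\|\xi\|\ge c_1/2$, then $\langle u,\xi\rangle\ge c$ and $c\le\|u\|\le C$.
\end{enumerate}
\end{prop}
\begin{proof}
The radial speed of $\gamma$ is $1-\tanh^2t+Q^{1-m}$, and its speed orthogonal to the radius is between $|\tanh t|/\sqrt m$ and $2$. Hence $c\le\|\gamma'\|\le C$. Also $\|\gamma''\|,\|\gamma'''\|\le C/Q$.

We claim that $\|\gamma(\theta)-\gamma(\theta')\|\ge c\min\{1,\theta'-\theta\}$ for $\theta<\theta'$. Put $t'=\theta'/Q$. If $t'-t$ is below a small constant, the claim follows from Taylor's formula. Otherwise, if $t\le1$, the two norms differ by at least $cQ$. If $t>1$, both norms are at least $Q/2$, and one of the phase differences $(t'-t)/Q^l$ lies in $[1/Q,1]$. This proves the claim.

If two of the normal discs met at $u$, their parameters would therefore be within $Cc_1$. But $\langle u-\gamma(\theta),\gamma'(\theta)\rangle$ is strictly decreasing between them, so they coincide. The implicit function theorem shows that $U$ is open and gives
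\[
\nabla\theta=\frac{\gamma'}{\|\gamma'\|^2-\langle\xi,\gamma''\rangle},
\]
from which the derivative bounds follow. A point close to $0$ lies in the normal disc at its nearest point on the curve.

For (i), use $\langle u,\gamma'\rangle=R(t)R'(t)/Q$, $R'/Q\ge Q^{1-m}$ and $|R|\ge1/2$. For (ii), use $\gamma(\theta)=\theta\gamma'(\theta)+O(1/Q)$, which gives $\langle u,\xi\rangle=\|\xi\|^2+O(1/Q)$.
\end{proof}

The next lemma multiplies the length by about $K$ and divides the slope by only about $\sqrt K$. The locks will rely on two further features. The gradient bound in the new variables does not involve $\delta$, and the chance of a shortcut depends on the number of cubes visited.

\begin{lemma}\label{lem:chain}
Let $G$ be a gadget on $\R^k$ with slope $\delta$, length $T\ge1$, noise $s$ and half-widths $\rho_i$. Fix $m,r\ge1$ and put $K=\lfloor Q^m/10\rfloor$. There is a random tame function $H(v,y)\ge0$ on $\R^{2m+2r}\times\R^k$ with the following properties, where $\delta'=c\delta/\sqrt K$ and $c\le1$.
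\begin{enumerate}
\item[(a)] $H$ satisfies (G1), with half-widths $3Q$ for $v$ and $\rho_i/\sqrt K$ for $y$.
\item[(b)] On the doubled box, $H\ge1$ implies $\|\nabla_vH\|\ge K^{-12}$ or $\|\nabla_yH\|\ge\delta'$.
\item[(c)] Suppose that an algorithm makes at most $KT/4$ queries with noise $Cs/\sqrt K$, and that their $v$-parts always lie in at most $S$ adaptively chosen cubes of a fixed unit grid. It queries a point of $\{H\le2\}$ with probability at most $CKS/Q^r+o(1)$.
\end{enumerate}
In particular, if $Q^r\ge K^3T$, then $H$ is a gadget with slope $\min\{K^{-12},\delta'\}$, length $KT/4$ and noise $Cs/\sqrt K$.
\end{lemma}

\begin{proof}
\emph{Construction.} Write $v=(u,a_0,a_1)$, with $u\in\R^{2m}$ and two registers $a_0,a_1\in\R^r$. Independently draw copies $G_1,\dots,G_K$ of $G$ and \emph{passwords} $\pi_1,\dots,\pi_K$ uniform on $[-Q,Q]^r$. Let $\Theta=6K+6$ and
\begin{gather*}
d_j=\|a_{j\bmod2}-\pi_j\|,\qquad e_j=\psi(2-d_j),\qquad f_j=\exp(-d_j^2/Q^2),\\
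g_j=G_j(\sqrt K\,y),\qquad \nu_j=\omega_{6j+2,\,6j+10}(\theta).
\end{gather*}
For $u\in U$ define
\begin{align*}
E&=\psi\big(2-2\|\xi\|/c_1\big)\ \omega_{-1,\Theta}(\theta)\ \prod_{j=1}^K\big(1-\nu_j(1-e_j)\big),\\
\Gamma&=1+\frac\theta\Theta+\frac{c_0}\Theta\sum_{j=1}^K\Big[\omega_{6j+1,\,6j+2}(\theta)\big(\psi(2-g_j)f_j-g_j\big)+\omega_{6j+10,\,6j+11}(\theta)f_j\Big].
\end{align*}
Choose the constant $c_0>0$ so small that $1/(2\Theta)\le\partial_\theta\Gamma\le2/\Theta$. Extend $E\Gamma$ by zero outside $U$, and set
\[
H_0=b(u)-E\Gamma,\qquad b(u)=-K^{-2}\exp(-\|u\|^2/Q^2),\qquad H=4H_0+8.4 .
\]
Thus $E$ checks that $u$ is near the curve and that the currently required passwords are matched. The factor $\Gamma$ rewards progress along the curve, and it points toward $\pi_j$ once $g_j$ is small.

Password $j$ matters only for $\theta\in(6j,6j+12)$. At each point, therefore, each register is involved with at most one password, and at most four factors of $E$ differ from $1$. The function $g_j$ is $C\sqrt K$-Lipschitz and $CK$-smooth, and the terms containing it are divided by $\Theta$. So $H$ is tame. On the support of $E$ we have $\Gamma=1+\theta/\Theta+O(1/K)$, so $H\ge0$.

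\emph{Part (a).} If $|u_i|\ge3Q$, then $H_0=b(u)$. The function $H_0$ is nondecreasing in each $d_j$. Finally, $\nabla_yH_0$ is a nonnegative multiple of $\nabla G_j(\sqrt Ky)$ for some $j$. These facts give (G1) for the three kinds of coordinates.

\emph{Part (b).} Take a point of the doubled box with $H\ge1$ and $\|\nabla_vH_0\|<K^{-12}$. Let $\beta=\|\nabla b(u)\|$. Since $Q\le CK$, we have $cK^{-4}\|u\|\le\beta\le K^{-2}$. Outside $U$ we would have $\|\nabla_uH_0\|=\beta\ge cK^{-4}$, so $u\in U$. Let $\partial_\parallel$ and $\partial_\perp$ be the derivatives in $u$ along the unit vectors in the directions of $\gamma'$ and $\xi$. Then $\partial_\parallel\|\xi\|=0$, $\partial_\perp\theta=0$, and
\begin{equation}\label{eq:tan}
\partial_\parallel H_0=\partial_\parallel b-\|\nabla\theta\|\,(E\,\partial_\theta\Gamma+\Gamma\,\partial_\theta E).
\end{equation}

\emph{Step 1: $\theta>1$.} There are three cases to exclude.
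\begin{itemize}
\item If $\theta\le-1$, then $\partial_\theta E\ge0$, and Proposition~\ref{prop:curve}(i) gives $\partial_\parallel H_0\le-c\beta Q/K\le-cK^{-5}$.
\item If $|\theta|\le1$ and $\|\xi\|\le c_1/2$, then $E=1$ and $\partial_\theta E=0$, so $\partial_\parallel H_0\le K^{-2}-c/K$.
\item If $|\theta|\le1$ and $\|\xi\|>c_1/2$, then Proposition~\ref{prop:curve}(ii) gives $\partial_\perp H_0\ge\partial_\perp b\ge cK^{-4}$.
\end{itemize}
So $\theta>1$, and hence $\beta\ge cK^{-4}$ and $\partial_\parallel b\ge c\beta Q/K$.

\emph{Step 2: every factor of $E$ has a nonpositive $\theta$-derivative at the point.} The function $E\Gamma$ is nonnegative and $C$-smooth, so $\|\nabla(E\Gamma)\|^2\le CE\Gamma$. Its gradient has norm at least $\beta/2$, so $E\ge cK^{-8}$. A factor can increase in $\theta$ only if $\theta\in(6j+10,6j+11)$ and $d_j>1$. In that case the last term of $\Gamma$ gives
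\[
\partial H_0/\partial d_j\ge cEK^{-1}Q^{-2}\ge cK^{-11},
\]
a contradiction.

\emph{Step 3: $E=1-O(1/Q)$.} By \eqref{eq:tan} and Step 2,
\[
c\beta Q/K+c|\partial_\theta E|\le CE/K+K^{-12}.
\]
The last term is negligible compared with the first. So $\beta\le CE/Q$ and $|\partial_\theta E|\le CE/K$. The bound on $\nabla_vH_0$ also gives $|\partial_\perp E|\le C\beta$ and $|\partial E/\partial d_j|\le CK^{-12}$. Thus the derivatives of $\log E$ in $\theta$, $\|\xi\|$ and $d_j$ are all $O(1/Q)$. All factors contribute with the same sign, so this holds for the logarithm of each factor.

By \eqref{eq:psi}, the first two factors are $1-O(1/Q)$. Now let $\phi=1-\nu_j(1-e_j)$. If $\theta\in(6j+10,6j+11)$, then $\phi=1$ by Step 2. Otherwise \eqref{eq:psi} gives
\[
|\partial_\theta\phi|+|\partial\phi/\partial d_j|\ \ge\ \nu_j(1-\nu_j)(1-e_j)+\nu_je_j(1-e_j)\ \ge\ \phi(1-\phi).
\]
Dividing by $\phi$ shows that $1-\phi=O(1/Q)$.

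\emph{Step 4: conclusion.} Since $\beta\le K^{-2}$, Step 3 and \eqref{eq:tan} force $\partial_\theta E<0$. If $\theta>\Theta$, then $H_0\le-2+o(1)$, contrary to $H\ge1$. So $\theta\in(6j+1,6j+2)$ and $d_j>1$ for some $j$. If $g_j\le1$, the term $\psi(2-g_j)f_j$ gives $\partial H_0/\partial d_j\ge cK^{-3}$, a contradiction. Hence $g_j>1$, and (G2) gives
\[
\|\nabla_yH_0\|\ge Ec_0\sqrt K\,\delta/\Theta\ge c\delta/\sqrt K .
\]

\emph{Part (c).} Let $H^{(j)}$ be $H$ with $e_i$ replaced by $0$ for all $i\ge j$. Its factor $E$ vanishes for $\theta\ge6j+2$. Thus $H^{(j)}$ depends only on $(G_i,\pi_i)_{i\le j}$, and it does not depend on $\pi_j$ where $g_j>2$. For $j\le K/2$ we have $H^{(j)}\ge2.4-o(1)>2$ everywhere.

Consider a modified run with stages $j=1,2,\dots$. In stage $j$, queries are answered with $H^{(j)}$, and the stage ends after the first query with $g_j\le2$. Before that query, each noiseless answer is an affine function of $(G_j,\nabla G_j)(\sqrt Ky)$. This affine function is determined by the query and $(G_i,\pi_i)_{i<j}$, and its linear part has norm at most $C/\sqrt K$. So the noisy answer can be simulated from one noisy query to $G_j$, by adding independent Gaussian noise.

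By (G3), conditionally on the past, each stage lasts more than $T$ queries with probability at least $3/4$. Comparison with a binomial variable shows that, with probability $1-o(1)$, the first $KT/4$ queries all belong to stages $j\le K/2$.

The queries of stages $1,\dots,i$ are independent of $\pi_i$ and lie in at most $S$ cubes. One of them has $d_i\le2$ with probability at most $CS/Q^r$. If this happens for no $i$, then $H=H^{(j)}$ near every query of stage $j$. The modified run is then the true run, which proves (c).
\end{proof}

\begin{lemma}\label{lem:gadgets}
Let $0<\eta\le1/2$. For all small $\delta$ there are gadgets of the following two kinds, each with slope $c\delta$ and half-widths at most $\delta^{-\eta}$:
\begin{enumerate}
\item[(i)] noise $0$, length $c\delta^{-2+2\eta^3}$, and dimension at most $A/\eta$ for an absolute constant $A$;
\item[(ii)] noise $1$, length $c\delta^{-4+4\eta^3}$, and dimension depending only on $\eta$.
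\end{enumerate}
\end{lemma}
\begin{proof}
Let $\ell$ be the least integer with $(24/25)^\ell\le\eta^3$, and put $\delta_l=\delta^{(24/25)^{\ell-l}}$. Then $\delta_0\ge\delta^{\eta^3}$, $\delta_{l+1}=\delta_l^{25/24}$ and $\delta_\ell=\delta$.

Start with $Q=\delta_0^{-1/2}$, a uniform $\pi\in[-Q,Q]^r$, and
\[
G(y)=3-\tfrac52\psi(2-\|y-\pi\|)-\tfrac12\exp(-\|y-\pi\|^2/Q^2).
\]
If $G\ge1$, then $\|y-\pi\|>1$. So (G1) and (G2) hold with half-widths $Q$ and slope $c\delta_0$. If $G\le2$, then $\|y-\pi\|<2$. For (i), take $r=1$ and length $1$.

For (ii), choose $r$ with $Q^r\ge\delta^{-3}$, and take noise $s_0=c_2\delta_0/\delta$ and length $cs_0^2$. Each answer has Kullback--Leibler divergence at most $C/s_0^2$ from pure noise. By the chain rule and Pinsker's inequality, the run is within total variation $1/8$ of a run on pure noise, jointly with $\pi$. The latter run comes within distance $2$ of $\pi$ with probability $o(1)$. So (G3) holds.

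For $l=0,\dots,\ell-1$, apply Lemma~\ref{lem:chain} with
\[
m_l=\lceil(24/25)^{\ell-l}/\eta\rceil,\qquad Q_l=\delta_l^{-1/(12m_l)}\le\delta^{-\eta/12}.
\]
Here $K$ is of order $\delta_l^{-1/12}=(\delta_l/\delta_{l+1})^2$, and $K^{-12}\ge\delta_l$. So the slope becomes $c\delta_{l+1}$, the length is multiplied by at least $c(\delta_l/\delta_{l+1})^2$, and the noise is multiplied by at most $C\delta_{l+1}/\delta_l$.

In case (i), the current length is at most $\delta_l^{-2}$, so $r=27m_l$ ensures $Q_l^r\ge K^3T$. The final dimension is $1+56\sum_lm_l\le1+56(\ell+24/\eta)=O(1/\eta)$. In case (ii), choose $r$ with $Q_l^r\ge\delta^{-5}$. The final noise is at most $Cc_2\le1$ for small $c_2$, and increasing the noise preserves (G3). The final lengths are $c(\delta_0/\delta)^2$ and $c(\delta_0/\delta)^4$, respectively.
\end{proof}

\subsection{Realization by Convex Losses}

Let $G\ge0$ be tame on $\R^k$ and satisfy (G1) with half-widths $\rho_i\le\rho$, where $\rho\to\infty$. Define
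\[
\bar G(y)=G(y)\prod_i\psi(3-|y_i|/\rho),\qquad\Pi(y)=\rho^2\sum_ih\big((|y_i|-\rho_i)/\rho\big).
\]
The function $\bar G$ is tame, and $\Pi$ is convex, $1$-smooth and $\sqrt k\rho$-Lipschitz. Where $\|y\|_\infty\ge2\rho$ we have $\|\nabla\Pi\|\ge\rho$. Elsewhere $\bar G=G$, and (G1) gives, for $0\le t\le1/2$,
\begin{equation}\label{eq:pen}
|(1-t)\partial_iG+\partial_i\Pi|\ \ge\ \tfrac12|\partial_iG|+\rho_i\,\mathbf 1\{|y_i|>2\rho_i\}.
\end{equation}

\begin{prop}\label{prop:embed}
Let $k\le n-1$. Let $\Phi(x,y)\ge0$ be $C$-Lipschitz and $C$-smooth with $\Phi(0)\le C$, where $y\in\R^k$ and $x$ has any dimension. Suppose that $\Phi+C\|y\|^2$ is convex, and that $\Phi$ equals a convex function of $x$ where $\|y\|_\infty\ge4\rho$. For $w=(x,y)$ put
\[
\Psi(w)=c_3\rho^{-2}(\Phi+\Pi)(\rho w),\qquad L_i(w)=\Psi(w)+\log\sum_{j=1}^ne^{y_j}-y_i,
\]
with $y_j=0$ for $j>k$. For a small constant $c_3$, these losses satisfy Assumption~\ref{ass} and are $\frac34$-smooth and $\frac32$-Lipschitz. Their min-min objective is $F=\Psi+\log n$.
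\end{prop}
\begin{proof}
The cross-entropy $\log\sum_je^{y_j}-y_i$ is nonnegative, convex, $\frac12$-smooth and $\sqrt2$-Lipschitz, and it equals $\log n$ at $0$. Since $y_n=0$, it is strongly convex in $y$ on $\|y\|_\infty\le5$. For small $c_3$, each $L_i$ is therefore convex on this region. It is also locally convex where $\|y\|_\infty>4$, so it is convex. The value $\Psi(0)$ and the Lipschitz and smoothness constants of $\Psi$ are $O(c_3)$. Finally, $\sum_ie^{-L_i}=e^{-\Psi}$.
\end{proof}

One query to these losses can be answered with one query to $\Phi$, and $\nabla F(w)=c_3\rho^{-1}\nabla(\Phi+\Pi)(\rho w)$.

\subsection{Convex Locks and the Offline Lower Bound}

Fix a constant $B\ge4$. For an integer $q\ge1$ put $\kappa=1/(4\sqrt q)$. Let the \emph{keys} $\sigma_1,\dots,\sigma_q$ be independent uniform unit vectors in $\R^D$. For $x=(x^1,\dots,x^q)\in(\R^D)^q$, a \emph{lock} is the function $\Lambda$ given by
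\begin{align*}
\Lambda^0(x)&=\max\Big\{\frac{\|x\|}{4q}-2B-2,\ \max_{1\le i\le q}\Big(\kappa\langle\sigma_i,x^i\rangle-\frac iq\Big)\Big\},\\
\Lambda(x)&=\min_{x'}\Big\{\Lambda^0(x')+\tfrac12\|x-x'\|^2\Big\}.
\end{align*}
Since $\Lambda^0$ is convex and $\kappa$-Lipschitz, $\Lambda$ is convex, $\kappa$-Lipschitz and $1$-smooth. Also $\Lambda^0-\kappa^2/2\le\Lambda\le\Lambda^0$, and the minimizing $x'$ is within $\kappa$ of $x$.

Call key $i$ \emph{hidden at $x$} if $|\langle\sigma_i,x^i\rangle|\le D^{-1/4}\|x\|$. If $x$ is independent of $\sigma_i$, this fails with probability at most $D^{-1/2}$, by Chebyshev's inequality. We always choose $D$ last and as large as needed. No constant depends on $D$ or $q$.

\begin{lemma}\label{lem:lock}
If $\Lambda(x)\ge-B$, then $\|\nabla\Lambda(x)\|\ge c/q$. If $i\le q$ and keys $i,\dots,q$ are hidden at $x$, then:
\begin{enumerate}
\item[(a)] $\Lambda(x)>-2$;
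\item[(b)] deleting the affine pieces $i+1,\dots,q$ does not change $\Lambda$ near $x$;
\item[(c)] deleting the affine pieces $i,\dots,q$ does not change the positive part $\Lambda_+$ near $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
The point $x^*=-(B+1)\kappa^{-1}(\sigma_1,\dots,\sigma_q)$ has norm $4q(B+1)$, and $\Lambda(x^*)\le-B-1$. Every $x$ satisfies $\|x\|\le4q(\Lambda(x)+2B+3)$. If $\Lambda(x)\ge-B$, convexity gives
\[
\|\nabla\Lambda(x)\|\ge\frac{\Lambda(x)-\Lambda(x^*)}{\|x-x^*\|}\ge\frac{\Lambda(x)+B+1}{4q(\Lambda(x)+3B+4)}\ge\frac1{4q(2B+4)}.
\]

Near $x$, the function $\Lambda$ depends only on $\Lambda^0$ in the ball of radius $2\kappa$ about $x$. On this ball each piece differs from its value at $x$ by at most $2\kappa^2=1/(8q)$.

If $\|x\|\ge4q(2B+4)$, the norm piece is at least $2$, and for large $D$ it exceeds every hidden piece by at least $1$. All three claims follow.

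Otherwise, for large $D$, each hidden piece $j$ is within $0.1/q$ of $-j/q$ at $x$. This gives (a) and (b). For (c), the hidden pieces are below $-0.75/q$ on the ball. If $\Lambda^0(x)\ge-0.5/q$, they are inactive there. If not, $\Lambda$ is negative near $x$ both with and without them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The exponent $1$.} Take $B=4$ and $L_i=(\Lambda+11)/11$ for all $i$. These losses satisfy Assumption~\ref{ass}. Answer the $i$-th query using only the first $i$ keys. Then that query is independent of keys $i,\dots,q$, and with high probability these keys are hidden at it, for all $i\le q$. By Lemma~\ref{lem:lock}, the first $q$ answers are then correct and have gradient norm at least $c/q$. So $N_n(\epsilon)\ge c/\epsilon$. By enlarging $A_0$, we may now assume that $n$ exceeds any given absolute constant.

\emph{Parameters.} With $A$ from Lemma~\ref{lem:gadgets}, put
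\[
m=\lceil\sqrt n\rceil,\qquad\alpha=\lfloor n/2-(A+17)m\rfloor,\qquad r=\alpha+15m,\qquad q=\lfloor Q^{\alpha-12m}\rfloor,\qquad\rho=3Q .
\]
Take the gadget of Lemma~\ref{lem:gadgets}(i) with $\eta=1/(2m)$ and $\delta=Q^{-\alpha}$, and apply Lemma~\ref{lem:chain} to obtain $H(v,y)$. The dimension of $(v,y)$ is at most $2m+2r+2Am\le n-1$. All half-widths are at most $\rho$, since $\alpha\eta\le m/4$. The quantity $\delta'$ is of order $Q^{-\alpha-m/2}$. Since $2\alpha\eta^3\le1/m$, the number $N=cQ^{2\alpha+m-1/m}$ is at most $KT/4$. These choices give
\begin{equation}\label{eq:par}
q\delta'=O(Q^{-12.5m})=o(K^{-12}),\qquad\frac{KN}{qQ^r}=O(Q^{-m}).
\end{equation}

\emph{The instance.} Form $\bar H$ and $\Pi$ in the variables $(v,y)$, and take a constant $B$ with $\bar H\le B-4$. For each $\iota\in\mathbb Z^{2m+2r}$ with $\|\iota\|_\infty\le3\rho+1$, draw an independent lock $\Lambda_\iota$ on its own block of variables $x_\iota$. Define
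\begin{align*}
\chi_\iota(v,y)&=\prod_j\psi(3-4|v_j-\iota_j|)\ \prod_j\psi(4-|y_j|/\rho),\\
Z_\iota&=\Lambda_\iota(x_\iota)+B\chi_\iota(v,y),\qquad M=\Big(\sum_\iota(Z_\iota)_+^2\Big)^{1/2},\\
\Phi&=\bar H+h(M-\bar H-1).
\end{align*}
We check the hypotheses of Proposition~\ref{prop:embed}, with $(v,y)$ in the role of $y$.

The blocks $x_\iota$ are disjoint and the supports of the $\chi_\iota$ have bounded overlap. So the vector $Z$ is $C$-Lipschitz and has a $C$-Lipschitz Jacobian in operator norm. The map $Z\mapsto\|Z_+\|$ is $1$-Lipschitz, and its gradient is $2$-Lipschitz where $\|Z_+\|\ge1$. The last term of $\Phi$ vanishes unless $M>1$. Hence $\Phi$ is $C$-Lipschitz and $C$-smooth. Also $\Phi\ge0$, and $\Phi(0)\le C$ because $\Lambda_\iota(0)<0$. Next,
\[
\Phi=\max_{0\le t\le1}\ \max_{\mu\ge0,\ \|\mu\|\le1}\ \big[(1-t)\bar H+t\langle\mu,Z\rangle-t-t^2/2\big],
\]
and each function in brackets becomes convex after adding $C\|(v,y)\|^2$. Finally, where $\|(v,y)\|_\infty\ge4\rho$, both $\bar H$ and all $\chi_\iota$ vanish, and $\Phi$ is a convex function of $x$.

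\emph{Stationary points.} Suppose that $\|\nabla(\Phi+\Pi)\|<\delta'/2$ at some point. Since $\Phi$ is $C$-Lipschitz, $\|(v,y)\|_\infty<2\rho$. So $\bar H=H$ and $\nabla_yM=0$ there. Let $t=h'(M-H-1)$, so that $\nabla\Phi=(1-t)\nabla H+t\nabla M$, where the last term is absent if $t=0$.

If $t>0$, then $M>1$. Every $\iota$ with $Z_\iota>0$ has $\Lambda_\iota>-B$, so Lemma~\ref{lem:lock} gives
\[
\|\nabla_xM\|^2=\sum_\iota\frac{(Z_\iota)_+^2}{M^2}\|\nabla\Lambda_\iota\|^2\ge\frac{c}{q^2}.
\]
In all cases, therefore, $t\le Cq\delta'=o(K^{-12})$ by \eqref{eq:par}, and $\|t\nabla_vM\|=o(K^{-12})$. Suppose that $H\ge1$. By \eqref{eq:pen} and Lemma~\ref{lem:chain}(b), either the $y$-part of $\nabla(\Phi+\Pi)$ has norm at least $\delta'/2$, or its $v$-part has norm at least $K^{-12}/3\ge\delta'$. Both are impossible. We have shown that
\begin{equation}\label{eq:stat}
\|\nabla(\Phi+\Pi)\|<\delta'/2\quad\Longrightarrow\quad\|(v,y)\|_\infty<2\rho,\quad t<1,\quad H<1 .
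\end{equation}

\emph{Simulation.} We convert an algorithm with $N$ queries to $\Phi$ into an algorithm for $H$. At a query $(x,v,y)$, the simulator reveals the next key, if any, of each lock with $\|v-\iota\|_\infty<1$. There are at most $2^{2m+2r}$ such locks. A lock is \emph{open} once all its keys have been revealed. Let $\iota(v)$ be a lattice point nearest to $v$. The simulator queries $H$ at $(v,y)$ if $\|(v,y)\|_\infty\le3\rho$ and lock $\iota(v)$ was open before this query. Otherwise it uses $0$ in place of $\bar H$. It then answers by the formula for $\Phi$, with the pieces of all unrevealed keys deleted.

Conditionally on the past, the unrevealed keys are independent and uniform. For large $D$, with probability $1-o(1)$, all previously unrevealed keys are hidden at every query. On this event all answers are correct, for the following reasons.
\begin{itemize}
\item For locks with $\|v-\iota\|_\infty<1$, Lemma~\ref{lem:lock}(b) applies.
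\item For the other locks, $\chi_\iota=0$ near the query, and Lemma~\ref{lem:lock}(c) applies.
\item If $\|(v,y)\|_\infty>3\rho$, then $\bar H=0$ near the query.
\item If $\|(v,y)\|_\infty\le3\rho$ and lock $\iota(v)$ was not open, then $M>B-2$ by Lemma~\ref{lem:lock}(a). So $t=1$ and $\Phi=M-3/2$ near the query, whether $\bar H$ or $0$ is used.
\end{itemize}
By \eqref{eq:stat}, a query with gradient norm below $\delta'/2$ is passed on to $H$ and has $H<1$. At most $CN/q$ locks are ever opened, so the simulator's queries to $H$ lie in at most $S=CN/q$ unit cubes. By Lemma~\ref{lem:chain}(c) and \eqref{eq:par}, such a query occurs with probability $o(1)$.

\emph{The exponent.} By Proposition~\ref{prop:embed} and averaging over the random instance, $N$ queries do not suffice for $\epsilon=cQ^{-\alpha-m/2-1}$. Every small $\epsilon$ has this form, since $Q$ is real. Thus $N_n(\epsilon)\ge c\epsilon^{-\vartheta}$, where
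\[
\vartheta=\frac{2\alpha+m-1/m}{\alpha+m/2+1}=2-\frac{2+1/m}{\alpha+m/2+1}\ge2-\frac4n-A_0n^{-3/2}.
\]
The last step uses $\alpha=n/2-O(\sqrt n)$, with an absolute implied constant.
\end{proof}

\subsection{The Online Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Let $\eta'=\eta/8$, and take the gadget $G$ of Lemma~\ref{lem:gadgets}(ii) with parameter $\eta'$. Call its dimension $d$. Apply Proposition~\ref{prop:embed} with $n=d+1$, $\rho=\delta^{-\eta'}$, $\Phi=\bar G$ and no variable $x$.

Let $z=(i,\zeta)$, where $i$ is uniform on $\{1,\dots,n\}$ and, independently, $\zeta\sim\mathcal N(0,\rho^{-2}I_{d+1})$ is conditioned on $\|\zeta\|\le\rho^{-1/2}$. With $\zeta'$ an independent copy of $\zeta$, define
\[
L(w;z)=L_i(w)+\langle\zeta,(1,w)\rangle+\log\E_{\zeta'}e^{-\langle\zeta',(1,w)\rangle}+1 .
\]
The added terms are convex, with Lipschitz and smoothness constants $o(1)$. The logarithm is nonnegative by Jensen's inequality. Moreover $L_i\ge\Psi\ge c(\|w\|_\infty-2)_+$, so $L\ge0$ for large $\rho$. The online objective is $F=\Psi+\log n+1$, whose initial gap is at most $\Psi(0)\le1$. By (G2), \eqref{eq:pen} and the bound on $\nabla\Pi$ preceding it, $\|\nabla F(w)\|\ge c\delta/\rho$ unless $G(\rho w)<1$.

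Removing the conditioning on $\zeta$ from the observations changes the law of at most $\delta^{-4}$ of them by at most $C\delta^{-4}e^{-c\rho}=o(1)$ in total variation. We may also reveal $i$. An observation at $w$ is then equivalent to
\[
\big(\Psi(w)-\langle\nabla\Psi(w),w\rangle,\ \nabla\Psi(w)\big)+\mathcal N(0,\rho^{-2}I).
\]
For $\|w\|_\infty>3$ this does not depend on $G$. For $\|w\|_\infty\le3$ its mean is a known affine function of $(G,\nabla G)(\rho w)$, whose linear part has norm at most $Cc_3/\rho\le1/\rho$ for small $c_3$. So it can be simulated from one query to $G$ with noise $1$.

By (G3), with probability at least $3/4-o(1)$, none of the first $c\delta^{-4+4\eta'^3}$ points is $\epsilon$-stationary for $\epsilon=c\delta^{1+\eta'}$. Finally, $4(1-\eta'^3)/(1+\eta')\ge4-\eta$. Averaging over $G$ gives a fixed instance for the given algorithm.
\end{proof}

\end{document}
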